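\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,float}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tA}{\tilde A}
\newcommand{\tM}{\tilde M}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Stronger and Faster Low-Rank Approximation\\ Within a Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many matrix algorithms end by extracting a rank $k$ approximation from a given subspace. In the Frobenius norm this step is a projection followed by a small SVD. In the spectral norm that recipe can lose a factor of $\sqrt2$, and Musco and Musco noted that no efficient way to find the optimum was known. The fastest algorithm since, due to Kacham and Woodruff, reaches error $(1+\epsilon)$ with $\tilde O(k/\epsilon^{3/2})$ matrix-vector products.

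We show that, in exact arithmetic, $\tilde O(k/\sqrt\epsilon)$ products with the matrix and with the projector onto the subspace suffice. This is the cost of unconstrained block Krylov iteration. For $k$ above an absolute constant it is optimal up to logarithms, even when the subspace has dimension $2k$.

The algorithm also meets a much stronger guarantee, based on a new extension of the Eckart--Young theorem. Every subspace has one ordered basis with the following property: for every $k$, the singular values of the error left by the first $k$ vectors are bounded, term by term, by those of the truncation error and the projection error merged into one sorted list. Our algorithm attains these bounds to within $(1+\epsilon)$, down to the level of the $(k+1)^{\text{st}}$ singular value. For a fixed rank, both results extend to simultaneous row and column constraints.
\end{abstract}

\section{Introduction}

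Let $A\in\R^{n\times d}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $A_k$ be its rank $k$ truncated singular value decomposition (SVD). By the Eckart--Young theorem, $A_k$ is a best rank $k$ approximation to $A$. One ordered basis, the left singular vectors, solves this problem for every $k$ and makes every singular value of the error as small as possible.

Often the columns of the approximation must lie in a prescribed subspace $\Q\subseteq\R^n$. In column subset selection, $\Q$ is spanned by chosen columns of $A$ \cite{bdm}. In reduced-rank regression, it is the range of a design matrix \cite{kw}. In a randomized SVD, it is the output of a range finder \cite{hmt}. Let $P$ be the orthogonal projector onto $\Q$. We want $Z\in\R^{n\times k}$, with orthonormal columns in $\Q$, for which $A-ZZ^TA$ is small.

Two errors are unavoidable: the \emph{truncation error} $A-A_k$ and the \emph{projection error} $A-PA$. In the spectral norm, no $Z$ can do better than
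\[
\OPT=\max\{\sigma_{k+1},\ \|A-PA\|_2\}.
\]
It follows from work of Sou and Rantzer \cite{sr} that this value is attained (see also \cite{kw}). So our first goal is
\begin{align}
&\text{Spectral Norm Error:} && \|A-ZZ^TA\|_2\le(1+\epsilon)\,\OPT.\label{eq:spec}
\end{align}

\subsection{Prior Work}

The standard choice of $Z$, known as Rayleigh--Ritz extraction, is the top $k$ left singular vectors of $PA$. It is optimal in the Frobenius norm. Boutsidis, Drineas and Magdon-Ismail \cite{bdm} show that its spectral norm error is at most $\sqrt2\,\OPT$, and this factor is tight. The exact solution of \cite{sr} requires the inverse square root of a dense matrix formed from $A-PA$.

When $\Q=\R^n$, Musco and Musco \cite{mm} achieve \eqref{eq:spec} with $O(k\log d/\sqrt\epsilon)$ matrix-vector products, by randomized block Krylov iteration. This is now known to be optimal up to logarithms \cite{bn,zhang}. They identify the constrained problem as the obstacle to a direct analysis of Krylov methods. Knowing no way to solve it short of a full SVD, they instead show that Rayleigh--Ritz is accurate enough for their particular subspace.

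Kacham and Woodruff \cite{kw} gave the first fast algorithm for general $\Q$. They run block Krylov iteration on the matrix of Sou and Rantzer, and approximate the inverse square root inside every step. The two nested iterations cost $\tilde O(k/\epsilon^{3/2})$ products.

\section{Our Results}

\subsection{Faster Algorithm}

We achieve \eqref{eq:spec} with $\tilde O(k/\sqrt\epsilon)$ products. Algorithm~\ref{alg:main} runs a constant number of Krylov iterations one after another, and never one inside another. The constraint therefore adds nothing to the asymptotic number of products. A lower bound shows that it does not save anything either: optimal extraction from a subspace of dimension $2k$ can be as hard as approximate SVD from scratch.

\subsection{Stronger Guarantees}

Guarantee \eqref{eq:spec} can say very little. If $\Q$ is orthogonal to the top singular vector of $A$, then $\OPT=\sigma_1$ and every $Z$ is optimal. We would like to control the other singular values of the error too. For Rayleigh--Ritz, Weyl's inequality gives
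\begin{equation}\label{eq:weyl}
\sigma_{i+j-1}(A-ZZ^TA)^2\le\sigma_{k+i}^2+\sigma_j(A-PA)^2 .
\end{equation}
We show that a different basis replaces the sum by a maximum, and that the same basis serves every rank. Writing $Z_l$ for its first $l$ vectors, we have for all $l$ and all $i,j\ge1$:
\begin{align}
&\text{Per Value Error:} && \sigma_{i+j-1}(A-Z_lZ_l^TA)\le\max\{\sigma_{l+i},\ \sigma_j(A-PA)\}.\label{eq:pv}
\end{align}
Equivalently, merge the singular values of $A-A_l$ and of $A-PA$ into one decreasing list. The singular values of the error lie below this list, term by term.

Taking $\Q=\R^n$ recovers the error of the truncated SVD. Taking $i=j=1$ gives the optimal spectral norm error at every rank. Taking $i=1$ shows that every singular value of the error that exceeds $\sigma_{l+1}$ is exactly optimal, since no choice of vectors in $\Q$ can improve on $\sigma_j(A-PA)$.

\subsection{Main Result}

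Throughout, $q=\Theta\big(\log((n+d)/\epsilon)/\sqrt\epsilon\big)$. As in \cite{mm}, we work in exact arithmetic and charge cubic time for a dense eigendecomposition.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $A\in\R^{n\times d}$, and let $\Q\subseteq\R^n$ have dimension $m$ and projector $P$.
\begin{enumerate}
\item[(a)] $\Q$ has an orthonormal basis that satisfies \eqref{eq:pv} for all $l\le m$ and $i,j\ge1$.
\item[(b)] Let $k\ge1$ and $\epsilon\in(0,1)$. With probability at least $0.97$, Algorithm~\ref{alg:main}, run with a small constant multiple of $\epsilon$, returns $\min\{k,m\}$ orthonormal vectors in $\Q$ such that, for all $l\le\min\{k,m\}$ and $i,j\ge1$,
\begin{equation}\label{eq:main}
\sigma_{i+j-1}(A-Z_lZ_l^TA)\le(1+\epsilon)\max\{\sigma_{l+i},\ \sigma_j(A-PA),\ \sigma_{k+1}\}.
\end{equation}
It uses $O(kq)$ matrix-vector products with $A$, $A^T$ and $P$, and $O((n+d)k^2q^2+k^4q^3)$ other operations.
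\end{enumerate}
\end{theorem}

The cost does not depend on singular value gaps or condition numbers. Part (b) differs from part (a) by the factor $1+\epsilon$ and the floor $\sigma_{k+1}$. We prove four further results.
\begin{itemize}
\item \textbf{Regression} (Theorem~\ref{thm:reg}). When $\Q$ is the range of a sparse matrix of full column rank, we improve the factor $\epsilon^{-3/2}$ in the runtime of \cite{kw} to $\epsilon^{-1/2}$. As in that work, the runtime then has a logarithmic dependence on a condition number.
\item \textbf{Schatten norms} (Corollary~\ref{cor:schatten}). With $\tilde O(l/\epsilon^{3/2})$ products we find one rank $l$ solution that is within $(1+\epsilon)^22^{1/p}$ of optimal in every Schatten $p$-norm. For $p>2$, the argument behind \eqref{eq:weyl} gives $\sqrt2$.
\item \textbf{Two-sided constraints} (Theorem~\ref{thm:two}). For a fixed rank we can constrain the row space as well, as in a CUR decomposition, with $O(kq)$ products.
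\item \textbf{Lower bound} (Theorem~\ref{thm:lb}). For $k$ above a constant and $\epsilon$ below one, \eqref{eq:spec} requires $\Omega(k/\sqrt\epsilon)$ products in the worst case, even when $m=2k$.
\end{itemize}

\subsection{Comparison to Classical Bounds}

Exact results on constrained spectral norm approximation go back to Parrott's completion theorem \cite{parrott,dkw}. Later work treats rank constraints \cite{vdv,sr} and individual singular values of completions \cite{grsw}. These results fix a threshold and count the signs of an indefinite quadratic form, so their solutions depend on the threshold. We count signs in the same way. The new part of Theorem~\ref{thm:main}(a) is a single solution that works at all thresholds and all ranks.

One might hope to bound $\sigma_i$ of the error by $\max\{\sigma_{l+i},\sigma_i(A-PA)\}$, without merging the lists. This is impossible. Let $A$ have rows $(1,0),(1,0),(0,1)$, let $\Q=\spn(e_1,e_3)$, and let $l=1$. Both unavoidable errors have singular values $(1,0)$. The only choice that leaves an error of rank one is $z_1=\pm e_3$, and that error has norm $\sqrt2$. The choice $z_1=e_1$ leaves singular values $(1,1)$, which is the merged list.

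\section{Background and Intuition}

\subsection{Approximation as Sign Counting}

Let $M=AA^T$. Then $\|A-ZZ^TA\|_2^2\le t$ exactly when the form $x^T(M-tI)x$ is nonpositive on the orthogonal complement of $Z$. Requiring $Z$ to lie in $\Q$ means that this complement contains $\Q^\perp$.

To handle all $t$ at once, we raise $t$ from zero and maintain a largest subspace on which the form is nonpositive. At an eigenvalue of $M$, the subspace gains the eigenvector. At an eigenvalue of the compression of $M$ to $\Q^\perp$, it trades one of its directions for that eigenvector. Each event changes at most one direction. Hence the subspace at one threshold stays close to those at all other thresholds, and \eqref{eq:pv} counts the events in between. This is Algorithm~\ref{alg:sweep}.

\subsection{Avoiding Nested Iterations}

The sweep needs full eigendecompositions, so we first make the problem small. We compute the top singular vectors of $A$, ignoring $\Q$, and then move them into $\Q$. Orthogonal projection is the wrong way to move them. An error along a singular vector whose value is just below the target is expensive, while an error along a much smaller one is cheap. Projecting in the metric that reflects these costs loses nothing. It requires one linear solve per vector, with condition number $1/\epsilon$, and so $\tilde O(k/\sqrt\epsilon)$ products in total.

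This replaces $\Q$ by a subspace $\Q_1$ of dimension at most $2k$. A Krylov space started from $\Q_1$ then determines the large singular values of the error for \emph{every} $Z$ in $\Q_1$, so we can run the sweep inside it.

\section{Preliminaries}

\subsection{Linear Algebra}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $P_\X$ for the projector onto a subspace $\X$, and $x_+=\max\{x,0\}$. Singular values beyond the rank are zero. For $t\ge0$, let
\[
N_B(t)=\#\{i:\sigma_i(B)^2>t\}.
\]
By the Courant--Fischer principle, $N_{P_\X B}(t)$ is the largest dimension of a subspace of $\X$ on which $x^T(BB^T-tI)x$ is positive definite. It is also the smallest codimension in $\X$ of a subspace on which this form is nonpositive. We often use Weyl's bound $|\sigma_i(B)-\sigma_i(C)|\le\|B-C\|$, and the fact that projections do not increase singular values.

\subsection{Chebyshev Polynomials}

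\begin{lemma}\label{lem:poly}
For $0<a<b$ and $\eta\in(0,1)$, there is a polynomial $p$ of degree $O(\sqrt{b/a}\,\log(2/\eta))$ with $0\le xp(x)\le1$ on $[0,b]$ and $xp(x)\ge1-\eta$ on $[a,b]$.
\end{lemma}
\begin{proof}
Let $T_h$ be the degree $h$ Chebyshev polynomial, and define $p$ by
\[
1-xp(x)=T_h\Big(\frac{a+b-2x}{b-a}\Big)^2\Big/\,T_h\Big(\frac{a+b}{b-a}\Big)^2 .
\]
The claim follows because $|T_h|\le1$ on $[-1,1]$, $T_h$ increases on $[1,\infty)$, and $T_h(1+\gamma)\ge2^{h\sqrt\gamma-1}$ for $\gamma\in(0,1]$.
\end{proof}

\subsection{Randomized Block Krylov Iteration}

We use the per vector guarantee of \cite[Theorem 1]{mm}. With $O(kq)$ products and probability $0.99$, block Krylov iteration returns orthonormal $y_1,\dots,y_k$ with $\big|\sigma_i^2-\|A^Ty_i\|^2\big|\le\epsilon\sigma_{k+1}^2$ for all $i\le k$. Running it at rank $k+1$ estimates $\sigma_{k+1}$ to relative error $O(\epsilon)$. Running it at rank $1$ does the same for $\|A\|$.

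We also need the following version of their analysis, proved in Appendix~\ref{app}.

\begin{lemma}[Deflation]\label{lem:defl}
Let $B\in\R^{n\times d}$ and $k<\min\{n,d\}$, and let $\tau>0$ satisfy $\tau\ge(1+\epsilon)\sigma_{k+1}(B)$. A procedure $\textsc{Deflate}(B,\tau)$ uses $O(kq)$ products and $O((n+d)k^2q^2)$ other operations. It returns $U$ and $V$, each with $r\le k$ orthonormal columns, and $S=\mathrm{diag}(s_1\ge\dots\ge s_r)$ with $0<s_i\le\sigma_i(B)$. The columns of $U$ lie in the range of $B$, and with probability $0.99$,
\[
U^TB=SV^T,\qquad\|BV-US\|\le\epsilon\tau,\qquad\|(I-UU^T)B\|\le(1+\epsilon)\tau .
\]
\end{lemma}

Finally, we record standard facts on Gaussian matrices \cite{edelman,rv}.

\begin{lemma}\label{lem:gauss}
There is a constant $c_0\ge1$ such that, for all $a\ge b$, an $a\times b$ standard Gaussian matrix satisfies the following with probability $0.999$. Its norm is at most $c_0\sqrt a$. Its smallest singular value is at least $(a-b+1)/(c_0\sqrt a)$, and if $a=b$ it is at most $c_0/\sqrt a$.
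\end{lemma}

\section{Implementation and Runtimes}

\begin{algorithm}[H]
\caption{\textsc{Constrained Krylov Iteration}}\label{alg:main}
\textbf{input}: $A\in\R^{n\times d}$, projector $P$ onto $\Q$, rank $k$, error $\epsilon\in(0,1/10]$
\begin{algorithmic}[1]
\STATE Find $\tau$ with $(1+\epsilon)\sigma_{k+1}\le\tau\le(1+O(\epsilon))\sigma_{k+1}$. Set $\tau':=(1+\epsilon)^2\tau$ and $\beta:=(1+\epsilon)^8\tau^2$.
\STATE $(U,S,V):=\textsc{Deflate}(A,\tau)$, \ $\tA:=A-(AV-US)V^T$, \ $\tM:=\tA\tA^T$.
\STATE $(W,S',V'):=\textsc{Deflate}((I-P)\tA,\tau')$, \ $T:=I-P-WW^T$.
\STATE $D:=U(S^2-\beta I)_+^{1/2}$, \ $H:=\beta I-\tM+DD^T$.
\STATE $G:=(I-T)\big(D-HT\,p(THT)\,TD\big)$, with $p$ from Lemma~\ref{lem:poly} for $(a,b,\eta)=(\epsilon\beta,\beta,\epsilon)$.
\STATE $\Q_1:=\spn[PG,\ P\tA V']$, \ $\K:=\spn(U)+\Q_1+\tM\Q_1+\dots+\tM^q\Q_1$.
\STATE Run $\textsc{Sweep}(P_\K\tA,\Q_1)$ with $\K$ as the ambient space.
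\RETURN its first $\min\{k,m\}$ vectors, padded if necessary with orthonormal vectors from $\Q$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Sweep}}\label{alg:sweep}
\textbf{input}: $B\in\R^{N\times d}$, subspace $\Q\subseteq\R^N$ with projector $P$
\begin{algorithmic}[1]
\STATE Compute orthonormal eigenvectors $u_1,\dots,u_N$ of $M:=BB^T$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$.
\STATE Compute an orthonormal eigenbasis $\{w\}$ of $(I-P)M(I-P)$ restricted to $\Q^\perp$.
\STATE Merge $u_N,\dots,u_1$ and the $w$'s in increasing order of eigenvalue, with $u$'s first in a tie.
\STATE Set $\X:=\{0\}$ and process the list in order:
\STATE \quad at $w$, set $\X:=\{x\in\X:x\perp PMw\}+\spn(w)$;
\STATE \quad at $u_{l+1}$, set $\X:=\X+\spn(u_{l+1})$, and then\\
\qquad $\C_l:=\{x\in\X:x\perp PMw\text{ for all unprocessed }w\}+\Q^\perp$.
\RETURN an orthonormal basis of $\Q$ built by successively extending bases of $\C_0^\perp\subseteq\C_1^\perp\subseteq\cdots$.
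\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} assumes $\sigma_{k+1}>0$. If instead $\rank(A)\le k$, multiplying $A$ by $k+1$ Gaussian vectors almost surely reveals this and gives $\mathrm{range}(A)$. We then set $\tA=A$, $\Q_1=P\,\mathrm{range}(A)$ and $\K=\mathrm{range}(A)+\Q_1$, and go to step 7.

\begin{theorem}[Runtime]\label{thm:time}
Algorithm~\ref{alg:main} uses $O(kq)$ products with $A$, $A^T$ and $P$, and $O((n+d)k^2q^2+k^4q^3)$ other operations.
\end{theorem}
\begin{proof}
We never form $\tA$, $\tM$, $H$ or $T$. Each can be applied with $O(1)$ products and $O((n+d)k)$ other operations. Steps 1--3 are block Krylov iterations. Step 5 applies a polynomial of degree $O(q)$ to at most $k$ vectors. Since $\dim\Q_1\le2k$, we have $N=\dim\K=O(kq)$. An orthonormal basis of $\K$, and the compression of $\tM$ to it, cost $O(kq)$ products and $O((n+d)N^2)$ other operations.

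The sweep computes two eigendecompositions and makes at most $2N$ updates to an orthonormal basis of $\X$, each in $O(N^2)$ time. Only $\C_0,\dots,\C_k$ are needed, and each costs $O(N^3)$. Padding vectors come from applying $P$ to $k$ Gaussian vectors.
\end{proof}

\section{Error Bounds}

\subsection{Main Approximation Lemma}

\begin{lemma}[Main Approximation Lemma]\label{lem:sweep}
Algorithm~\ref{alg:sweep} is well defined. For all $l\le\dim\Q$ and $t\ge0$, its output satisfies
\[
N_{B-Z_lZ_l^TB}(t)\le(N_B(t)-l)_++N_{B-PB}(t).
\]
\end{lemma}

This implies Theorem~\ref{thm:main}(a). Take $B=A$ and let $\sqrt t$ be the right side of \eqref{eq:pv}. The two terms above are then at most $i-1$ and $j-1$.

\begin{proof}
Write $\phi_t(x)=x^T(M-tI)x$. The Cauchy--Schwarz inequality for semidefinite forms gives:
\begin{equation}\label{eq:cs}
\text{if $\phi_t\le0$ on $\X$, and $w\in\X$ has $\phi_t(w)=0$, then $(M-tI)w\perp\X$.}
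\end{equation}

\emph{The invariant.} We claim that, after a vector with eigenvalue $t$ is processed:
\begin{enumerate}
\item $\phi_t\le0$ on $\X$;
\item $\dim\X$ is the number of $u$'s processed so far;
\item $\X$ contains every processed $w$.
\end{enumerate}
Since $PMw\in\Q$, no step removes a vector of $\Q^\perp$ from $\X$. This gives Property 3.

Just before the first vector with eigenvalue $t$ is processed, $\phi_t$ is negative definite on $\X$, by Property 1 at the previous eigenvalue. So $\X$ meets $\ker(M-tI)$ trivially. The $u$'s with eigenvalue $t$ come first and lie in this kernel. Each therefore raises the dimension by one and preserves Property 1. Afterwards $\X$ has codimension $N_B(t)$, so no larger subspace has $\phi_t\le0$.

Now consider a vector $w$ with eigenvalue $t$. Then $y=PMw$ equals $(M-tI)w$, and $\phi_t(w)=w^Ty=0$. For $x\perp y$ and any scalar $c$ we have $\phi_t(x+cw)=\phi_t(x)$, so Property 1 is preserved. If $y\perp\X$, the new subspace contains $\X$, and by maximality it equals $\X$. Otherwise $w\notin\X$ by \eqref{eq:cs}, so the step removes one dimension and adds one. Property 2 holds in both cases.

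\emph{The subspaces $\C_l$.} Consider the moment when $\C_l$ is defined, and let $t=\lambda_{l+1}$. Let $\W$ be the span of the unprocessed $w$'s, and let $\X_l^\circ=\X\cap(PM\W)^\perp$. Thus $\C_l=\X_l^\circ+\Q^\perp$.

No later step removes a vector of $\X_l^\circ$ from $\X$, and $\W$ only shrinks. Hence $\C_l\subseteq\C_{l-1}$.

Next we bound the dimension. The form $\phi_t$ is nonnegative on $\W$ and nonpositive on $\X$. So every $w\in\W\cap\X$ has $\phi_t(w)=0$ and is a combination of $w$'s with eigenvalue exactly $t$. By \eqref{eq:cs}, $PMw=(M-tI)w$ is orthogonal to $\X$. Therefore $\X_l^\circ$ has codimension at most $e=\dim\W-\dim(\W\cap\X)$ in $\X$. Adding $\W\subseteq\Q^\perp$ to $\X_l^\circ$ raises its dimension by at least $e$. So $\dim\C_l\ge\dim\X=N-l$.

The spaces $\C_l^\perp$ are thus nested, lie in $\Q$, and have dimension at most $l$. So the output exists, and its first $l$ vectors span a space containing $\C_l^\perp$.

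\emph{The count.} The case $l=N$ is trivial. Otherwise $\spn(Z_l)^\perp\subseteq\C_l$, and it suffices to bound $N_{P_{\C_l}B}(t)$. Fix any $t\ge0$. Let $\X_t$ be the value of $\X$ after all vectors with eigenvalue at most $t$ have been processed. Let $\W_t$ be the span of the remaining $w$'s. Then $\dim\W_t=N_{B-PB}(t)$, and $\Q^\perp\subseteq\X_t+\W_t$ by Property 3. We claim that
\[
\C_l\subseteq\X_t+\W_t+\spn\{u_i:l<i\le N_B(t)\}.
\]
If $t\ge\lambda_{l+1}$, this holds because $\X_l^\circ\subseteq\X_t$. If $t<\lambda_{l+1}$, it holds because every vector inserted between $\X_t$ and the definition of $\C_l$ is either in $\W_t$ or one of the listed $u_i$.

Hence $\C_l\cap\X_t$ has codimension at most $(N_B(t)-l)_++N_{B-PB}(t)$ in $\C_l$. Since $\phi_t\le0$ on this subspace, the lemma follows.
\end{proof}

\subsection{Moving Singular Vectors into the Subspace}

The next lemma analyzes step 5. It is an approximate, constructive form of Douglas's factorization lemma \cite{douglas}, which also underlies Parrott's theorem.

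\begin{lemma}[Lifting]\label{lem:lift}
Let $0\preceq H\preceq\beta I$, and let $T$ be an orthogonal projector with $T(H-DD^T)T\succeq\epsilon\beta T$. Define $G$ as in step 5. Then $TG=0$, and for all $x$,
\[
\|D^Tx\|\le\|H^{1/2}x\|+\|G^Tx\|+\epsilon\sqrt\beta\,\|x\| .
\]
\end{lemma}
\begin{proof}
View $K=THT$ as an operator on the range of $T$. Its spectrum lies in $[\epsilon\beta,\beta]$, and $TDD^TT\preceq K$. Hence $\|K^{-1/2}TD\|\le1$ and $\|TD\|\le\sqrt\beta$.

Let $C=H^{1/2}Tp(K)TD$. Since $0\preceq Kp(K)\preceq I$,
\[
C^TC=D^TT\,Kp(K)^2\,TD\preceq D^TTK^{-1}TD\preceq I.
\]
Let $G_0=D-H^{1/2}C$, so that $G=(I-T)G_0$. The matrix $TG_0=(I-Kp(K))TD$ has norm at most $\epsilon\sqrt\beta$. The claim follows from $D=H^{1/2}C+G+TG_0$.
\end{proof}

From now on, assume that $\sigma_{k+1}>0$ and that steps 1--3 succeed. They do so with probability at least $0.97$. By Lemma~\ref{lem:defl}, $\tA V=US$, $U^T\tA=SV^T$, and $(I-UU^T)\tA=(I-UU^T)A(I-VV^T)$. Therefore
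\begin{equation}\label{eq:tA}
\|A-\tA\|\le\epsilon\tau,\qquad\tM U=US^2,\qquad\|(I-UU^T)\tA\|\le(1+\epsilon)\tau .
\end{equation}
In particular $\sigma_{k+1}((I-P)\tA)\le(1+\epsilon)\tau$, so $\tau'$ is a valid threshold in step 3. Let $P_1$ be the projector onto $\Q_1$.

\begin{lemma}[Shrinking the Subspace]\label{lem:shrink}
For all $j\ge1$,
\[
\sigma_j(\tA-P_1\tA)\le\max\Big\{\sigma_j(\tA-P\tA),\ \sqrt{(1+3\epsilon)\beta}\Big\}+\epsilon\tau'.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:tA}, $\tM-DD^T$ is $\tM$ with its eigenvalues capped at $\beta$. So $0\preceq H\preceq\beta I$. The columns of $W$ lie in $\Q^\perp$, so $T$ is a projector. Lemma~\ref{lem:defl} gives $\|T\tA\|^2\le(1+\epsilon)^2\tau'^2\le(1-\epsilon)\beta$. Since $H-DD^T=\beta I-\tM$, Lemma~\ref{lem:lift} applies. For every unit vector $y$ with $G^Ty=0$ it gives
\begin{equation}\label{eq:low}
\|\tA^Ty\|^2=\beta-y^THy+\|D^Ty\|^2\le(1+3\epsilon)\beta .
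\end{equation}

Split $\Q_1^\perp$ orthogonally as $\spn(W)\oplus\mathcal Y$, and let $y\in\mathcal Y$ be a unit vector. Since $G=PG+WW^TG$, we have $G^Ty=0$, so \eqref{eq:low} holds. Also $y$ is orthogonal to the columns of $P\tA V'$ and of $W$, so
\[
\|V'^T\tA^Ty\|=\big\|\big((I-P)\tA V'-WS'\big)^Ty\big\|\le\epsilon\tau' .
\]
Finally, $\tA^TW=V'S'$. So the restriction of $\tA^T$ to $\Q_1^\perp$ is within $\epsilon\tau'$ of an orthogonal direct sum of two maps. The first sends $\spn(W)$ to $\spn(V')$ and has singular values $s'_j\le\sigma_j(\tA-P\tA)$. The second is $(I-V'V'^T)\tA^T$ on $\mathcal Y$, whose norm is bounded by \eqref{eq:low}.
\end{proof}

\subsection{Compressing the Matrix}

The output $Z$ depends on the Krylov space $\K$, so we need a bound that holds for all $Z$ at once. It is a variational form of the standard estimate for approximating a resolvent from a Krylov space \cite{gm}.

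\begin{lemma}[Compression]\label{lem:comp}
Let $B=P_\K\tA$. For every $Z$ with orthonormal columns in $\Q_1$, and every $t\ge\beta$,
\[
N_{\tA-ZZ^T\tA}\big((1+\epsilon)t\big)\le N_{B-ZZ^TB}(t).
\]
\end{lemma}
\begin{proof}
Take $p$ from Lemma~\ref{lem:poly} with $a=\epsilon t/2$, $b=(1+\epsilon/2)t$ and $\eta=\epsilon/5$. The polynomial $f(\lambda)=p(b-\lambda)$ has degree at most $q$. On $[0,t]$ it is positive and satisfies
\begin{equation}\label{eq:sand}
t-\lambda\le1/f(\lambda)\le(1+\epsilon)t-\lambda .
\end{equation}
Let $M_0$ be the restriction of $\tM$ to $\spn(U)^\perp$. By \eqref{eq:tA}, its spectrum lies in $[0,t]$. Put $F=f(M_0)\succ0$ and $\Q_0=(I-UU^T)\Q_1$. Then $F\Q_0\subseteq\K$.

We define a linear map $x\mapsto x'$ from $\R^n$ to $\K$. Let $x_0=(I-UU^T)x$. Let $x_0'$ be the projection of $x_0$ onto $F\Q_0$ in the inner product defined by $F^{-1}$. Set $x'=UU^Tx+x_0'$.

The difference $x-x'=x_0-x_0'$ is orthogonal to $\Q_0$ and to $U$ in the usual inner product. It is therefore orthogonal to $\Q_1$, and so $Z^Tx'=Z^Tx$. By \eqref{eq:sand}, and because a projection does not increase its own norm,
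\[
x_0'^T(tI-M_0)x_0'\le x_0'^TF^{-1}x_0'\le x_0^TF^{-1}x_0\le x_0^T\big((1+\epsilon)tI-M_0\big)x_0 .
\]
The vectors $x$ and $x'$ have the same component in the invariant subspace $\spn(U)$. Hence
\[
x'^T(\tM-tI)x'\ge x^T\big(\tM-(1+\epsilon)tI\big)x .
\]
Take any subspace of $\spn(Z)^\perp$ on which the right side is positive definite. The map is injective on it. Its image lies in $\K\cap\spn(Z)^\perp$, and the left side is positive definite there. Since $B^Tx'=\tA^Tx'$ for $x'\in\K$, the lemma follows.
\end{proof}

\subsection{Error Bounds for Constrained Krylov Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The cost is given by Theorem~\ref{thm:time}. If $\sigma_{k+1}=0$, then $P_\K A=A$ and $P_1A=PA$, so Lemma~\ref{lem:sweep} gives \eqref{eq:pv} for $l\le\dim\Q_1$. For larger $l$ the error is $A-PA$, and \eqref{eq:pv} holds trivially.

Otherwise, fix $l,i,j$ and let
\[
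\theta=\max\big\{\sigma_{l+i}(\tA),\ \sigma_j(\tA-P_1\tA),\ \sqrt\beta\big\}.
\]
The matrices $B=P_\K\tA$ and $B-P_1B=P_\K(\tA-P_1\tA)$ are projections of $\tA$ and $\tA-P_1\tA$. So $N_B(\theta^2)\le l+i-1$ and $N_{B-P_1B}(\theta^2)\le j-1$. For $l\le\dim\Q_1$, Lemmas~\ref{lem:sweep} and~\ref{lem:comp} now give
\[
\sigma_{i+j-1}(\tA-Z_lZ_l^T\tA)\le\sqrt{1+\epsilon}\;\theta .
\]
For larger $l$ the same bound holds because $\spn(Z_l)\supseteq\Q_1$.

By \eqref{eq:tA}, replacing $\tA$ with $A$ changes each singular value involved by at most $\epsilon\tau$. The numbers $\tau$, $\tau'$ and $\sqrt\beta$ are all $(1+O(\epsilon))\sigma_{k+1}$. With Lemma~\ref{lem:shrink}, this proves \eqref{eq:main} with a factor $1+O(\epsilon)$. Rescaling $\epsilon$ completes the proof.
\end{proof}

Let $\|\cdot\|_{S_p}$ denote the $\ell_p$ norm of the singular values.

\begin{corollary}[Schatten Norms]\label{cor:schatten}
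Let $1\le l\le m$, and apply Theorem~\ref{thm:main}(b) with $k=l+\lceil l/\epsilon\rceil$. When it succeeds, for all $p\ge1$ at once,
\[
\|A-Z_lZ_l^TA\|_{S_p}\le(1+\epsilon)^2\big(\|A-A_l\|_{S_p}^p+\|A-PA\|_{S_p}^p\big)^{1/p}.
\]
This is at most $(1+\epsilon)^22^{1/p}$ times the error of any rank $l$ matrix with columns in $\Q$.
\end{corollary}
\begin{proof}
Let $x_s$ be the singular values of the error, let $y_s$ be the merged list, and let $h=k-l$. For all $s$ we have $y_s\ge\sigma_{l+s}$. So for $s\le h$, \eqref{eq:main} gives $x_s\le(1+\epsilon)y_s$. The next $l$ values $x_s$ are at most $(1+\epsilon)y_h$, and $ly_h^p\le\epsilon\sum_{s\le h}y_s^p$. For $s>k$ we have $x_s\le\sigma_s\le y_{s-l}$. Summing gives $\sum x_s^p\le(1+\epsilon)^{p+1}\sum y_s^p$. The last claim holds because each of the two norms on the right is a lower bound on the optimum.
\end{proof}

\section{Extensions}

\subsection{Reduced-Rank Regression}

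When $\Q$ is the range of a sparse matrix, we can only afford to apply $P$ approximately. For guarantee \eqref{eq:spec} the lifting step is all that we need, and it tolerates this.

\begin{theorem}\label{thm:reg}
Let $B\in\R^{n\times c}$ have full column rank, and suppose $\kappa=\sigma_1(A)/\sigma_{k+1}(A)$ is finite. With probability $0.9$ we can find $X$ of rank at most $k$, in factored form, with $\|A-BX\|\le(1+\epsilon)\min_{\rank(Y)\le k}\|A-BY\|$, in time
\[
\tilde O\Big(\frac{(\nnz(A)+\nnz(B)+c^2)\,k}{\sqrt\epsilon}+\frac{(n+d)k^2}{\epsilon}+c^\omega\Big).
\]
Here $\omega$ is any exponent achievable for matrix multiplication, and $\tilde O$ hides factors polylogarithmic in $n$, $d$, $\kappa$ and $1/\epsilon$.
\end{theorem}
\begin{proof}
Let $P$ project onto the range of $B$. In $\tilde O(\nnz(B)+c^\omega)$ time, a sparse subspace embedding \cite{cw,nn} gives, with probability $0.99$, a matrix $\Gamma$ with $\frac12(B^TB)^{-1}\preceq\Gamma\preceq(B^TB)^{-1}$. For $\eta\in(0,1)$, let
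\[
\hat T=(I-B\Gamma B^T)^{\lceil\log_2(1/\eta)\rceil}.
\]
Then $0\preceq\hat T\preceq I$, and $\hat T$ is within $\eta$ of $T:=I-P$. Applying $I-\hat T$ to a vector yields an explicit combination of the columns of $B$.

Compute $\tau$ and $\tA$ as in steps 1 and 2, and estimate $\kappa$. Let $h=O(q)$ exceed the degree of $p$ in step 5, which depends only on $\epsilon$. Let $\eta$ be a small constant times $\epsilon/(\kappa h^4\sqrt n)$. By estimating $\|\hat T\tA\|$, we find $\beta$ with
\[
\max\{\|T\tA\|,(1+\epsilon)\tau\}^2\le(1-\epsilon)\beta\le(1+O(\epsilon))\OPT^2 .
\]
Define $D$, $H$ and $G$ by steps 4 and 5 with this $\beta$ and $T$. Lemma~\ref{lem:lift} applies as before. We compute $\hat G$, which is given by the same formula with $\hat T$ in place of $T$.

Markov's inequality for polynomials gives $|p|\le2h^2/\beta$ and $|p'|\le4h^4/\beta^2$ on $[0,\beta]$. A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm, with the same constant. Hence
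\[
\|\hat G-G\|=O(\sqrt n\,h^4\eta\|D\|)\le\epsilon\sqrt\beta .
\]
For a unit vector $x$ with $\hat G^Tx=0$, Lemma~\ref{lem:lift} gives $\|D^Tx\|\le\|H^{1/2}x\|+2\epsilon\sqrt\beta$. As in \eqref{eq:low}, it follows that $\|A^Tx\|\le(1+O(\epsilon))\OPT$.

Orthonormalize $\hat G$ to obtain $Z=BL$, and output $X=L(Z^TA)$. The runtime is that of $O(kq)$ products with $A$, $A^T$ and $\hat T$, plus $O((n+d)k^2q^2)$ operations. Rescale $\epsilon$ to finish.
\end{proof}

\subsection{Constraints on Both Sides}

Let $R$ be an orthogonal projector on $\R^d$. We now require $X=PXR$, which adds a third unavoidable error, $A-AR$.

\begin{theorem}\label{thm:two}
Let $k\le m$. There is a matrix $X=PXR$ of rank at most $k$ such that, for all $i,j,h\ge1$,
\[
\sigma_{i+j+h-2}(A-X)\le\max\{\sigma_{k+i},\ \sigma_j(A-PA),\ \sigma_h(A-AR)\}.
\]
With probability $0.9$, using $O(kq)$ products with $A$, $A^T$, $P$ and $R$, we can find a factored $X=PXR$ of rank at most $k$ that satisfies all the bounds with $i=1$ up to a factor $1+\epsilon$. In particular, its spectral norm error is within $1+\epsilon$ of optimal.
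\end{theorem}
\begin{proof}
Assume $A\ne0$. We apply Theorem~\ref{thm:main} twice, using part (a) for existence and part (b) for the algorithm.

The first application gives $Z=Z_k$. Let $E=A-ZZ^TA$ and $F_0=Z^TA$. Choose $\gamma$ with $\gamma^2\ge4\|A\|^2(1+1/\epsilon)$, and define
\[
\hat A=\begin{bmatrix}E^T&0\\0&\gamma I_k\end{bmatrix},\qquad
\mathcal G=\{(x,F_0x/\gamma):Rx=0\}\subseteq\R^{d+k}.
\]
Then $\sigma_{k+s}(\hat A)=\sigma_s(E)$ for all $s$. A vector $g=(x,F_0x/\gamma)\in\mathcal G$ has $\|\hat A^Tg\|=\|Ax\|$ and $\|g\|\ge\|x\|$. So $\sigma_h(P_{\mathcal G}\hat A)\le\sigma_h(A-AR)$. By the Woodbury formula, after $k$ initial products with $R$, each application of $P_{\mathcal G}$ needs $O(1)$ more.

Now apply Theorem~\ref{thm:main} to $\hat A$ and the subspace $\mathcal G^\perp$, and keep the first $k$ vectors. In part (b) we use rank parameter $2k$, so that the floor is $\sigma_{k+1}(E)\le\sigma_{k+1}$. Let $\X$ be the orthogonal complement of these $k$ vectors. It has dimension $d$ and contains $\mathcal G$.

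We have $\|P_\X\hat A\|\le2\|A\|$. So every $(x,f)\in\X$ satisfies $\gamma^2\|f\|^2\le4\|A\|^2(\|x\|^2+\|f\|^2)$, which implies $\|f\|^2\le\epsilon\|x\|^2$. Hence $\X=\{(x,Fx/\gamma):x\in\R^d\}$ for some matrix $F$. Since $\X\supseteq\mathcal G$, we have $F(I-R)=F_0(I-R)$.

Let $X=Z(F_0-F)$. Then $X=PXR$ and $A-X=E+ZF$, so $\|(A-X)x\|=\|\hat A^T(x,Fx/\gamma)\|$. The map $x\mapsto(x,Fx/\gamma)$ has norm at most $\sqrt{1+\epsilon}$. With part (a) we therefore get
\[
\sigma_{s+h-1}(A-X)\le\sqrt{1+\epsilon}\,\sigma_{s+h-1}(P_\X\hat A)\le\sqrt{1+\epsilon}\,\max\{\sigma_s(E),\ \sigma_h(A-AR)\}.
\]
Take $s=i+j-1$ and bound $\sigma_s(E)$ by \eqref{eq:pv}. As $\epsilon\to0$ the matrices $F$ stay bounded, and any limit point proves the first claim. With part (b), the same chain acquires the floor $\sigma_{k+1}$ and a total factor $(1+\epsilon)^{5/2}$. Rescaling $\epsilon$ proves the second claim.
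\end{proof}

\section{Lower Bound}

We use the Wishart argument of Braverman, Hazan, Simchowitz and Woodworth \cite{bhsw}, in the rank deficient form of Zhang et al.\ \cite{zhang}. Our addition is that, on this instance, any fixed subspace of dimension $2k$ already contains a solution that is hard to find.

\begin{theorem}\label{thm:lb}
There are constants $k_0,\epsilon_0>0$ with the following property. For all $k\ge k_0$ and $\epsilon\le\epsilon_0$, there is $n=\Theta(k/\sqrt\epsilon)$ such that, for every fixed $\Q\subseteq\R^n$ of dimension at least $2k$, any randomized adaptive algorithm that achieves \eqref{eq:spec} with probability $2/3$ on all $A\in\R^{n\times n}$ uses more than $n/4$ products with $A$ and $A^T$.
\end{theorem}
\begin{proof}
Let $c_0$ be the constant of Lemma~\ref{lem:gauss}. Take $k_0=4c_0^2$ and $n=\lfloor k/(2c_0^2\sqrt\epsilon)\rfloor$, with $\epsilon_0$ small enough that $n\ge4k$. Let $g=k^2/(c_0^4n^2)$, so that $g\ge4\epsilon$ and $g\ge16/n^2$. Draw a standard Gaussian $Y\in\R^{n\times(n-k)}$, and set $A=I-YY^T/(c_0^2n)$.

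\emph{The optimum.} Apply Lemma~\ref{lem:gauss} to $Y$, and to the restriction of $Y^T$ to a fixed $(n-2k)$-dimensional space containing $\Q^\perp$. With probability $0.99$, we have $0\preceq A\preceq I$ and $\sigma_{k+1}\le1-g$, and every unit $x\in\Q^\perp$ has $\|Ax\|^2\le x^TAx\le1-g$. Then $\OPT\le1-g/2$, and $(1+\epsilon)\OPT\le1-g/4$.

\emph{The algorithm's error.} Fix the algorithm's randomness. We may assume that it makes exactly $s=\lfloor n/4\rfloor$ orthonormal queries $v_i$. We reveal both $y_i=Y^Tv_i$ and $Yy_i$, which determine $Av_i$. Choose orthonormal bases that begin with bases of $\spn\{v_i\}$ and of $\spn\{y_i\}$. In these bases,
\[
Y=\begin{bmatrix}Y_{11}&0\\Y_{21}&Y_{22}\end{bmatrix},
\]
where the $s\times s$ block $Y_{11}$ is almost surely invertible. The responses are adaptively chosen linear functions of $Y$, and they determine exactly the blocks other than $Y_{22}$. So, conditioned on them, $Y_{22}$ is a standard Gaussian matrix of size $(n-s)\times(n-s-k)$.

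For $b\in\R^{n-s}$, let $x(b)=(-Y_{11}^{-T}Y_{21}^Tb,\ b)$. Then $\|Y^Tx(b)\|=\|Y_{22}^Tb\|$ and $\|x(b)\|\ge\|b\|$. The condition $Z^Tx(b)=0$ holds on a subspace of dimension $n-s-k\ge n/2$ that is determined by the responses. On this subspace $Y_{22}^T$ is a square Gaussian matrix. By Lemma~\ref{lem:gauss}, with probability $0.99$ some unit $x$ with $Z^Tx=0$ has $\|Y^Tx\|^2\le2c_0^2/n$. Then
\[
\|A-ZZ^TA\|\ge x^TAx\ge1-2/n^2\ge1-g/8 .
\]
So the algorithm fails with probability at least $0.98$.
\end{proof}

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:defl}}\label{app}

\textsc{Deflate} draws a standard Gaussian $\Pi\in\R^{d\times k}$ and forms $\K=\spn[B\Pi,\dots,(BB^T)^qB\Pi]$. It returns the singular triplets $(s_i,u_i,v_i)$ of $P_\K B$ that have $s_i>\tau$. Then $s_i\le\sigma_i(B)$ and $U^TB=SV^T$, and the cost is as stated. Let $\rho\le k$ be the number of singular values of $B$ above $\tau$, so that $r\le\rho$. If $\rho=0$ there is nothing to prove.

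\emph{Frobenius norm error.} This step follows \cite{mm}. Let $(\bar\sigma_i,\bar u_i,\bar v_i)$ be the singular triplets of $B$. Write $\Pi$ in the basis $\bar v_1,\dots,\bar v_d$, and let $\Pi_1$ be its first $k$ rows and $\Pi_2$ the rest. By Lemma~\ref{lem:gauss}, $\|\Pi_2\Pi_1^{-1}\|\le c_0^2\sqrt{dk}$ with probability $0.99$.

Let $f(x)=T_q((1+\epsilon)^2x/\tau^2)$. Then $|f(\bar\sigma_i^2)|\le1$ for $i>k$, and $f(\bar\sigma_i^2)\ge T_q(1+\epsilon)$ for $i\le\rho$. For each $i\le\rho$, the space $\K$ contains the vector
\[
\frac{f(BB^T)B\,\Pi\,\Pi_1^{-1}e_i}{f(\bar\sigma_i^2)}=\bar\sigma_i\bar u_i+\delta_i,
\qquad\text{where}\quad\|\delta_i\|\le\frac{c_0^2\sqrt{dk}\;\tau}{T_q(1+\epsilon)} .
\]
Our choice of $q$ makes $\xi:=\sum_{i\le\rho}\|\delta_i\|^2\le(\epsilon\tau/2)^2$.

The matrix $\sum_{i\le\rho}(\bar\sigma_i\bar u_i+\delta_i)\bar v_i^T$ has rank $\rho$, columns in $\K$, and squared Frobenius error $\|B-B_\rho\|_F^2+\xi$. Let $U_\rho,S_\rho,V_\rho$ collect the top $\rho$ triplets of $P_\K B$. The best approximation of that kind is $U_\rho U_\rho^TB$. So $E=(I-U_\rho U_\rho^T)B$ satisfies
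\[
\|E\|_F^2\le\|B-B_\rho\|_F^2+\xi,\qquad\text{that is,}\qquad\sum_{i\le\rho}s_i^2\ge\sum_{i\le\rho}\bar\sigma_i^2-\xi .
\]

\emph{Residual.} We have $BV_\rho=U_\rho S_\rho+EV_\rho$, and the two terms have orthogonal ranges. Since $\|BV_\rho\|_F^2\le\sum_{i\le\rho}\bar\sigma_i^2$, it follows that $\|EV_\rho\|_F^2\le\xi$. The matrix $BV-US$ consists of the first $r$ columns of $EV_\rho$, so its norm is at most $\epsilon\tau$.

\emph{Remainder.} By interlacing, $\sigma_i(E)\ge\bar\sigma_{\rho+i}$ for all $i$. Subtracting the terms with $i\ge2$ from the Frobenius bound gives $\|E\|^2\le\bar\sigma_{\rho+1}^2+\xi\le\tau^2+\xi$. This argument is due to Gu \cite{gu}. Finally,
\[
(I-UU^T)B=\Big[\sum_{r<i\le\rho}s_iu_iv_i^T+E(I-V_\rho V_\rho^T)\Big]+EV_\rho V_\rho^T .
\]
The two terms in brackets have orthogonal row spaces and orthogonal column spaces, and $s_i\le\tau$ for $i>r$. Hence
\[
\|(I-UU^T)B\|\le\sqrt{\tau^2+\xi}+\sqrt\xi\le(1+\epsilon)\tau. \qed
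\]

\end{document}
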